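# Exact Rates for Bootstrap Extrapolation via the Geometry of the Base Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the classifiers of a voting ensemble are resampled to measure the fluctuations of its error rate $\mathrm{Err}_t$, how accurate is the measurement? In Lopes's first order model with two classes, $\mathrm{Err}_t$ is a function of a sample median, and the bootstrap converges at the slow rate $t^{-1/4}$. We show that with three or more classes the rate improves to $t^{-1/2}$. The reason is geometric and does not depend on the first order model: the rate is controlled by how tangentially the boundaries of individual classifiers meet the decision boundary of the infinite ensemble. For axis-parallel trees with continuously distributed splits and a curved decision boundary, we obtain the rate $t^{-1/2}$ with three or more features, and $\sqrt{\log t/t}$ with two. These rates cannot be improved in general, and every exponent in $[1/4,1/2)$ is the exact exponent of some ensemble. The main tool is a first variation formula whose remainder can be as small as $1/t$.

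## 1 Introduction

The error rate $\mathrm{Err}_t$ of a plurality vote among $t$ randomized classifiers is random even when the training data are fixed. Lopes [Lop15, Lop19] proposed to estimate its fluctuations by resampling the classifiers, and to extrapolate the result to larger ensembles. He proved consistency, without a rate, in a *first order model* where each classifier is driven by a single uniform variable.

With two classes and odd $t$, the vote in that model depends only on the median of the uniform variables. The bootstrap variance of a median has relative error of order $t^{-1/4}$ [HM88]. One might expect every voting ensemble to share this slowness, since along any path across the decision boundary the vote changes at a median-like random point. We show that the irregular parts of these many medians can cancel, and we identify the quantity that controls the cancellation.

### 1.1 Motivations

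- **The size of the pilot ensemble.** Extrapolation saves computation only if a small ensemble gives an accurate estimate. Accuracy $\epsilon$ needs about $\epsilon^{-4}$ classifiers at the rate of the median, and about $\epsilon^{-2}$ at the parametric rate.
- **The role of the first order model.** The model keeps the law of a classifier at each point, but discards the shape of its boundary. It is useful to know which conclusions depend on that shape.

### 1.2 Problem setup

The training data are fixed and the labels are $1,\dots,k$. Let $Q,Q_1,Q_2,\dots$ be i.i.d. random classifiers on a space $\mathcal X$, independent of a test point $(X,Y)$. All random functions are assumed jointly measurable. Put $\theta_j(x)=\mathbb P(Q(x)=j)$ and $\mathbf Q=(Q_1,\dots,Q_t)$.

For non-negative integer weights $W=(W_1,\dots,W_t)$ with sum $t$, define
$$N_j(x)=\sum_i W_i1\{Q_i(x)=j\},\qquad \mathrm{Err}(W)=\mathbb P\Big(N_Y(X)\le\max_{l\ne Y}N_l(X)\,\Big|\,\mathbf Q,W\Big).$$
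The error rate of the ensemble is $\mathrm{Err}_t=\mathrm{Err}(1,\dots,1)$. As in [Lop15], ties count as errors.

### 1.3 Contributions

**Rates for the bootstrap.** We introduce a *contact modulus* $\omega(\delta)$. It measures, in mean square, how much of one classifier's boundary lies where the limiting vote margin is within $\delta$ of zero. Theorem 1 bounds the error of the bootstrap by a multiple of $\omega(t^{-1/2})$. Theorem 3 gives a matching lower bound under a non-cancellation condition. The main consequences are as follows.

| Ensemble | Bootstrap error |
|---|---|
| First order model, $k=2$, non-zero limiting variance | $\asymp t^{-1/4}$ |
| First order model, $k\ge3$ | $O(t^{-1/2})$ |
| Trees in $\mathbb R^p$, $p\ge 3$, curved boundary | $O(t^{-1/2})$ |
| Trees in $\mathbb R^2$, curved boundary | $O(\sqrt{\log t/t})$, attained |
| An example in $\mathbb R^2$ with contact of order $\beta>2$ | $\asymp t^{-1/4-1/(2\beta)}$ |

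**A first variation formula with remainder.** Theorem 2 linearizes $\mathrm{Err}_t$ with an $L^2$ remainder of order $t^{-1/2}\omega(t^{-1/2})$. Its proof writes the remainder as a sum of nearly orthogonal terms, one for each classifier. No entropy condition is needed.

### 1.4 Related work

The closest results are the consistency theorems of [Lop15, Lop19]. For two classes, [Lop20, CS17] expand the mean of the error and bound its variance. Non-asymptotic bootstrap guarantees are known for regression [LWL20], where the error is a quadratic functional. First derivatives of measures of level sets are computed in [CFL18], and a related central limit theorem for graphon degrees appears in [DDS21]. We know of no earlier rate for the bootstrap of $\mathrm{Err}_t$, apart from what follows from the theory of quantiles [Bah66, Kie67, HM88].

Our dependence on the dimension has a precedent in spatial quantiles, whose Bahadur remainder also improves with the dimension, the plane being a borderline case [Nie92, Kol94]. Two steps in our proof adapt standard ideas. Identity (7) is a discrete form of Tanaka's formula. Identity (11) is the analogue of the Skorokhod isometry for independent variables; see [DH19].

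### 1.5 Outline

Section 2 recalls the method. Section 3 states the results and proves the upper bound. Appendix A proves the lower bound, Appendix B treats the examples, and Appendix C contains technical lemmas.

### 1.6 Notation and terminology

We write $\|V\|_2=(\mathbb EV^2)^{1/2}$, and $\mathcal L(V)$ for the law of $V$. The quadratic Wasserstein distance is $d_2$. It dominates both the bounded Lipschitz distance and the difference of standard deviations. The $N(0,v)$ density is $\varphi_v$. Positive constants $c,C$ may change from line to line and never depend on $t$.

## 2 Method

Resampling the classifiers amounts to drawing a multinomial vector $W^*$ with $t$ trials and $t$ equally likely cells, independently of $\mathbf Q$. Put
$$\mathrm{Err}_t^*=\mathrm{Err}(W^*),\qquad \hat\sigma_t^2=t\operatorname{var}(\mathrm{Err}_t^*\mid\mathbf Q).$$
The extrapolation rule of [Lop15] estimates $\operatorname{sd}(\mathrm{Err}_t)$ by $\hat\sigma_{t_0}/\sqrt t$, where $t_0\le t$. If $\mathrm{err}$ denotes the limiting error rate, we measure the error of the bootstrap by
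$$e_t=\Big\|\,d_2\Big(\mathcal L\big(\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t)\mid\mathbf Q\big),\ \mathcal L\big(\sqrt t(\mathrm{Err}_t-\mathrm{err})\big)\Big)\Big\|_2 .$$
Like [Lop15], we leave aside the errors caused by a finite hold-out set and a finite number of replicates.

## 3 Main results

### 3.1 The contact modulus

For a triple $z=(x,j,l)$ with $j\ne l$, define
$$\xi(z)=1\{Q(x)=j\}-1\{Q(x)=l\},\qquad m(z)=\mathbb E\xi(z)=\theta_j(x)-\theta_l(x).$$
Let $\ell(x,j)$ be the least label maximizing $\theta_l(x)$ over $l\ne j$, and let $\nu$ be the law of $(X,Y,\ell(X,Y))$. Under $\nu$, the functions $\xi$ and $m$ are Breiman's raw margin and margin [Bre01]. We put $\mathrm{err}=\nu\{m\le0\}$. The margin over the remaining labels is
$$m_2(z)=\min_{l'\notin\{j,l\}}\big(\theta_j(x)-\theta_{l'}(x)\big),$$
which is $+\infty$ if $k=2$. The *decision boundary* $\Gamma$ is the set of triples with $\theta_j(x)=\theta_l(x)=\max_{l'}\theta_{l'}(x)$.

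**Assumption 1.** There are constants $K\ge1$ and $0<a\le1/(2kK)$, a finite measure $\lambda$ on $\Gamma$, and a measurable family of paths of triples $\gamma(w,r)$, $|r|\le a$. The paths are defined for $\lambda$-almost every $w$, and satisfy $\gamma(w,0)=w$ and $m(\gamma(w,r))=r$. Moreover:

**(a)** If $\nu_0$ is the image of $\lambda(dw)\,dr$ under $\gamma$, then for $0<\delta\le a$,
$$|\nu-\nu_0|\{|m|\le\delta\}\le K\delta^2,\qquad \nu\{|m|\le\delta,\ m_2\le\delta\}\le K\delta^2 .$$

**(b)** For $\lambda$-almost every $w$ and every interval $I\subset[-a,a]$, the number $J(w,I)$ of discontinuities of $r\mapsto\xi(\gamma(w,r))$ in $I$ satisfies $\mathbb EJ(w,I)\le K|I|$.

Part (a) says that the margin is a regular coordinate near $\Gamma$ and that three-way ties are rare. Part (b) says that the boundary of a base classifier has a diffuse location. Both survive when $a$ is reduced, so the upper bound on $a$ is harmless. Like the density assumption of [Lop15], this is an idealization for CART on a fixed data set, which has finitely many possible splits.

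**Definition 1 (contact modulus).** For $\delta>0$, put
$$A(\delta)=\int_\Gamma J\big(w,[-\delta,\delta]\cap[-a,a]\big)\,\lambda(dw),\qquad \omega(\delta)=\delta+\sup_{\rho\ge\delta}\frac\delta\rho\|A(\rho)\|_2,$$
and let $\varepsilon_t=\omega(t^{-1/2})$.

We assume throughout that $\|A(a)\|_2<\infty$. Then $\omega$ is non-decreasing, and it tends to zero with $\delta$ by dominated convergence.

The mean of $A(\delta)$ is always $O(\delta)$, so the geometry enters through the second moment. If each classifier's boundary crosses $\Gamma$ transversally, then $A(\delta)$ is itself of order $\delta$. If the boundaries run parallel to $\Gamma$, then $A(\delta)$ is of order one with probability of order $\delta$, and $\omega(\delta)\asymp\sqrt\delta$. When $A(a)$ is bounded this is the worst case, because $\mathbb EA(\delta)^2\le C\,\mathbb EA(\delta)\le C\delta$.

### 3.2 Bootstrap accuracy

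Define
$$\psi=-\int_\Gamma\xi(w)\,\lambda(dw),\qquad\sigma^2=\mathbb E\psi^2 .$$
Then $\mathbb E\psi=0$ and $|\psi|\le\lambda(\Gamma)$. We write $\xi_i,\psi_i$ for the versions built from $Q_i$.

**Theorem 1 (bootstrap accuracy).** *Under Assumption 1, for every $t\ge1$,*
$$d_2\Big(\mathcal L\big(\sqrt t(\mathrm{Err}_t-\mathrm{err})\big),N(0,\sigma^2)\Big)\le C\varepsilon_t\qquad\text{and}\qquad e_t\le C\varepsilon_t,$$
*where $C$ depends only on $k,K,a,\lambda(\Gamma)$. In particular, for all $t\ge t_0$,*
$$\big\|\hat\sigma_{t_0}-\sqrt t\operatorname{sd}(\mathrm{Err}_t)\big\|_2\le C\varepsilon_{t_0}.$$

In the first order model, a uniform variable $U$ on $[0,1]$ determines $Q$ through
$$Q(x)=j\iff \theta_1(x)+\dots+\theta_{j-1}(x)<U\le\theta_1(x)+\dots+\theta_j(x).$$
The hypotheses of the next result follow from those of [Lop15, Theorem 1].

**Corollary 1 (number of classes).** *In the first order model, suppose that $\theta(X)$ has a Lipschitz density on the simplex given each value of $Y$. If $k\ge3$, then $e_t=O(t^{-1/2})$. If $k=2$ and $\sigma>0$, then $e_t\asymp t^{-1/4}$.*

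For trees on $\mathcal X=\mathbb R^p$, with $p\ge2$ and any number of classes, consider the following conditions.

- **(T1)** Each measure $\mathbb P(X\in\cdot\,,Y=j)$ has a Lipschitz density $f_j$ supported in a compact set $H$, and $\theta$ is smooth near $H$. On $\Gamma_{jl}=\{x\in H:(x,j,l)\in\Gamma\}$ we have $\nabla(\theta_j-\theta_l)\ne0$. On $\Gamma_{jl}\cap\Gamma_{jl'}$, with $l\ne l'$, the gradients of $\theta_j-\theta_l$ and $\theta_j-\theta_{l'}$ are linearly independent.
- **(T2)** The classifier $Q$ is locally constant outside at most $K$ *splits*, each a closed subset of a hyperplane orthogonal to a coordinate axis. The expected total area of the splits in any Borel set is at most $K$ times its volume.
- **(T3)** The hypersurface $\{\theta_j=\theta_l\}$ has non-zero Gaussian curvature at those points of $\Gamma_{jl}$ where its normal is parallel to a coordinate axis.

**Corollary 2 (trees).** *Under (T1) and (T2), $e_t=O(t^{-1/4})$. If (T3) also holds, then $e_t=O(t^{-1/2})$ for $p\ge3$, and $e_t=O(\sqrt{\log t/t})$ for $p=2$.*

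**Corollary 3 (intermediate rates).** *For every $\beta>2$, there is an ensemble of trees in the plane with $e_t\asymp t^{-1/4-1/(2\beta)}$. There is also one satisfying (T1)–(T3) with $e_t\asymp\sqrt{\log t/t}$.*

**Remark.** No method improves uniformly on the rate $t^{-1/2}$. Start from an ensemble satisfying Assumption 1 with $\sigma>0$. With probability $q\in[1/4,1/2]$, replace $Q$ by a constant classifier with a uniformly random label. This multiplies all margins by $1-q$, so it preserves Assumption 1 and the order of $\omega$. The new limiting variance is $((1-q)\sigma^2+q\sigma_0^2)/(1-q)^2$ for a constant $\sigma_0$, and its derivative in $q$ is at least $\sigma^2$. Values of $q$ at distance $t^{-1/2}/4$ give laws of $\mathbf Q$ with bounded Kullback–Leibler divergence. By Le Cam's two-point method, any estimator of the limiting standard deviation therefore has worst-case error at least $ct^{-1/2}$ on this family.

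### 3.3 A first variation formula with remainder

Define
$$R(W)=\mathrm{Err}(W)-\mathrm{err}-\frac1t\sum_iW_i\psi_i,\qquad R_t=R(1,\dots,1),\qquad R_t^*=R(W^*).$$

**Theorem 2.** *Under Assumption 1,*
$$\|R_t\|_2+\|R_t^*\|_2\le C\varepsilon_t/\sqrt t,$$
*where $C$ depends only on $k,K,a,\lambda(\Gamma)$.*

The proof is in Section 3.5.

**Concluding the proof of Theorem 1.** By [Rio09, Theorem 4.1], i.i.d. centered variables $V_i$ with variance $v>0$ satisfy
$$d_2\Big(\mathcal L\big(t^{-1/2}\textstyle\sum_{i\le t} V_i\big),N(0,v)\Big)\le C\sqrt{\mathbb EV_1^4/(vt)},$$
with $C$ absolute. If $|V_1|\le b$, the distance is thus at most $Cb/\sqrt t$, which is also true when $v=0$. Applying this to the $\psi_i$ and using Theorem 2 gives the first bound.

For the bootstrap, write
$$\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t)=L+\sqrt t(R_t^*-R_t),\qquad L=t^{-1/2}\sum_i(W_i^*-1)\psi_i. \tag{1}$$
Let $\bar\psi$ and $s^2$ be the empirical mean and variance of the $\psi_i$. Given $\mathbf Q$, the variable $L$ is a normalized sum of $t$ i.i.d. centered variables with variance $s^2$, bounded by $2\lambda(\Gamma)$. Its conditional law is therefore within $C/\sqrt t+|s-\sigma|$ of $N(0,\sigma^2)$.

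If $\sigma=0$, then $s=0$. Otherwise,
$$|s-\sigma|\le|\bar\psi|+\sigma^{-1}\Big|t^{-1}\sum_i\psi_i^2-\sigma^2\Big|,$$
and $\mathbb E\psi^4\le\lambda(\Gamma)^2\sigma^2$ gives $\|s-\sigma\|_2\le C/\sqrt t$. By (1) and Theorem 2, the distance between the bootstrap law and $N(0,\sigma^2)$ has $L^2$ norm at most $C\varepsilon_t$. The remaining claims follow from the triangle inequality and the monotonicity of $\omega$. ∎

### 3.4 A matching lower bound

Write $\xi(w,r)$ for $\xi(\gamma(w,r))$, and let $\sum_r$ denote a sum over the discontinuities of $\xi(w,\cdot)$. For a bounded function $g(w,r,u)$, define
$$\langle g,d\xi\rangle=\int_\Gamma\sum_r\int_{\xi(w,r-)}^{\xi(w,r+)}g(w,r,u)\,du\ \lambda(dw).$$
With $\tau(w)=\mathbb E[\psi\,\xi(w)]$ and $v(w)=\mathbb E\xi(w)^2\ge2/k$, put
$$\kappa_t=\big\langle\tau(w)\,\varphi_{2v(w)}(\sqrt t\,r),\,d\xi\big\rangle .$$
This is a signed and weighted version of $A(t^{-1/2})$.

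**Theorem 3 (lower bound).** *Suppose that Assumption 1 holds, $A(a)$ is bounded, $\sqrt t\,\varepsilon_t\to\infty$, and $\|\kappa_t\|_2\ge c\,\varepsilon_t$ for large $t$. Then $\sigma>0$ and*
$$\operatorname{sd}(\hat\sigma_t)\ge(1-o(1))\,\|\kappa_t\|_2/\sigma .$$
*Consequently, $e_t\asymp\|\hat\sigma_t-\sigma\|_2\asymp\varepsilon_t$.*

The proof is in Appendix A. The last hypothesis excludes cancellation between crossings of opposite sign. When it fails, we claim only the upper bound.

### 3.5 Proof of Theorem 2

Since $R(W)$ is bounded, we may assume $t\ge16$. Call $W$ *regular* if $\sum_iW_i^4\le16t$ and at least $t/4$ weights equal $1$. Unit weights are regular, and Lemma 1 shows that $W^*$ is regular except with probability $O(t^{-2})$. It therefore suffices to bound $\|R(W)\|_2$ uniformly over fixed regular $W$. Such weights satisfy $\max_iW_i\le2t^{1/4}$.

Put $S=\sum_iW_i\xi_i$ and $S_{-i}=S-W_i\xi_i$. Hoeffding's inequality gives
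$$\mathbb P\big(|S(z)-tm(z)|\ge y\big)\le2e^{-y^2/(32t)}. \tag{2}$$
Let $\iint$ denote integration over $\Gamma\times[-a,a]$ against $\lambda(dw)\,dr$, and define
$$D(r,y)=1\{y\le0\}-1\{r\le0\},\qquad T=\iint D(r,S(w,r)),\qquad M(b)=\iint1\{|S(w,r)|\le b\}.$$
Here $M(b)$ is the mass of near ties. Lemmas 2 and 3 show that
$$\|\mathrm{Err}(W)-\mathrm{err}-T\|_2\le C/t,\qquad\|M(b)\|_2\le Cb/t\quad(1\le b\le8t^{1/4}). \tag{3}$$

**Sums over discontinuities.** By Assumption 1(b), for almost every $w$ the functions $\xi_i(w,\cdot)$ are step functions with no fixed discontinuity. By independence, almost surely no two of them share a discontinuity. For a bounded non-random function $g(w,r)$,
$$\mathbb E\int_\Gamma\sum_r|g|\,d\lambda\le K\iint|g|,\qquad \mathbb E\langle g,d\xi\rangle=\iint g. \tag{4}$$
The second identity holds because $\mathbb E\xi(w,r)=r$, so that the mean of the signed jump measure is Lebesgue measure.

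Splitting the range of $|r|$ into intervals of length $t^{-1/2}$, and using $\|A(n/\sqrt t)\|_2\le n\varepsilon_t$, we also have for each integer $n_0\ge0$,
$$\Big\|\int_\Gamma\sum_{|r|\ge n_0/\sqrt t}e^{-ctr^2}d\lambda\Big\|_2\le\varepsilon_t\sum_{n\ge n_0}(n+1)e^{-cn^2}. \tag{5}$$

**A pathwise identity.** Let $G(r,y)=\int_0^yD(r,y')\,dy'$. This equals $\min(y,0)$ for $r>0$ and $-\max(y,0)$ for $r\le0$. Hence the step function $r\mapsto G(r,S(w,r))$ jumps by $S(w,0)$ at $r=0$. Each of its other jumps is caused by exactly one classifier. Put
$$B_i=\big\langle D\big(r,S_{-i}(w,r)+W_iu\big),\,d\xi_i\big\rangle . \tag{6}$$
Summing the jumps and integrating over $w$ gives
$$\int_\Gamma\big[G(a,S(w,a))-G(-a,S(w,-a))\big]\,d\lambda=-\sum_iW_i\psi_i+\sum_iW_iB_i . \tag{7}$$
By (2), the left side has $L^2$ norm at most $Cte^{-ct}\le C$.

Let $\mathbb E_i$ denote expectation over $Q_i$ alone, and put $\eta_i=B_i-\mathbb E_iB_i$. For $|u|\le1$, the three numbers $D(r,S_{-i}+W_iu)$, $D(r,S_{-i})$ and $D(r,S)$ agree unless $|S_{-i}|\le W_i$. Applying (4) with the other classifiers held fixed gives
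$$|\mathbb E_iB_i-T|\le(2K+1)\iint1\{|S_{-i}|\le W_i\}\le(2K+1)M(2W_i).$$
By (3), $\sum_iW_i\|M(2W_i)\|_2\le C$. Since $\sum_iW_i=t$, combining (7) with (3) yields
$$\Big\|tR(W)+\sum_iW_i\eta_i\Big\|_2\le C. \tag{8}$$
It remains to bound the second moment of $\sum_iW_i\eta_i$.

**Diagonal terms.** Let $\chi_i(w,r)=\sup_{|u|\le1}|D(r,S_{-i}+W_iu)|$, which is independent of $Q_i$. If $\chi_i=1$, then $|S-tr|\ge t|r|-2W_i$. Since $W_i\le2\sqrt t$, inequality (2) gives
$$\|\chi_i(w,r)\|_2\le Ce^{-ctr^2}. \tag{9}$$
Now $|B_i|\le2\int_\Gamma\sum_r\chi_i\,d\lambda$, where the sum is over the discontinuities of $\xi_i$. Minkowski's inequality conditionally on $Q_i$, followed by (5), gives
$$\|\eta_i\|_2\le\|B_i\|_2\le C\varepsilon_t. \tag{10}$$

**Cross terms.** Fix $i\ne i'$ with positive weights, and put $b=W_i+W_{i'}$. Because $\mathbb E_i\eta_i=\mathbb E_{i'}\eta_{i'}=0$,
$$\mathbb E[\eta_i\eta_{i'}]=\mathbb E\big[(\eta_i-\mathbb E_{i'}\eta_i)(\eta_{i'}-\mathbb E_i\eta_{i'})\big]. \tag{11}$$
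Let $\tilde S=S-W_i\xi_i-W_{i'}\xi_{i'}$, and let $\tilde B_i$ be (6) with $\tilde S$ in place of $S_{-i}$. Then
$$|B_i-\tilde B_i|\le V_i:=2\int_\Gamma\sum_r1\{|\tilde S(w,r)|\le b\}\,d\lambda,$$
again summing over the discontinuities of $\xi_i$. Neither $\tilde B_i$ nor $V_i$ depends on $Q_{i'}$, so
$$|\eta_i-\mathbb E_{i'}\eta_i|=\big|(1-\mathbb E_{i'})(1-\mathbb E_i)(B_i-\tilde B_i)\big|\le2(V_i+\mathbb E_iV_i).$$

The same bound holds with $i$ and $i'$ exchanged. Given the other $t-2$ classifiers, these two upper bounds are independent. By (4), each has conditional mean at most
$$8K\iint1\{|\tilde S|\le b\}\le8K\,M(2b).$$
Therefore (3) gives $|\mathbb E\eta_i\eta_{i'}|\le C(W_i+W_{i'})^2/t^2$.

Adding the two kinds of terms and using regularity,
$$\mathbb E\Big(\sum_iW_i\eta_i\Big)^2\le C\varepsilon_t^2\sum_iW_i^2+\frac C{t^2}\sum_{i\ne i'}W_iW_{i'}(W_i+W_{i'})^2\le C(t\varepsilon_t^2+1).$$
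Since $t\varepsilon_t^2\ge1$, the theorem follows from (8). ∎

# Appendix

## A Proof of Theorem 3

If $\sigma=0$ then $\kappa_t=0$, so $\sigma>0$. Since $A(a)$ is bounded, $|\kappa_t|\le C$ and $\varepsilon_t=O(t^{-1/4})$. By (4), $\mathbb E\kappa_t=O(t^{-1/2})=o(\varepsilon_t)$, and hence $\operatorname{sd}(\kappa_t)\sim\|\kappa_t\|_2$.

We bound the covariance of $\hat\sigma_t$ with a linear statistic. Let $h=(\kappa_t-\mathbb E\kappa_t)/\operatorname{sd}(\kappa_t)$, let $h_i$ be its version for $Q_i$, and put $Z=t^{-1/2}\sum_ih_i$. Then $Z$ has mean zero and variance one. Since $|h|\le C\sqrt t$, Bernstein's inequality gives $\mathbb P(|Z|>y)\le Ce^{-cy}$. By the Cauchy–Schwarz inequality, it suffices to prove
$$\sigma\,\mathbb E[Z\hat\sigma_t]=\operatorname{sd}(\kappa_t)+o(\varepsilon_t). \tag{12}$$

**Removing the quadratic terms.** From (1),
$$2\sigma(\hat\sigma_t-\sigma)=(s^2-\sigma^2)+2\sqrt t\,\mathbb E[LR_t^*\mid\mathbf Q]+t\operatorname{var}(R_t^*\mid\mathbf Q)-(\hat\sigma_t-\sigma)^2 .$$
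The first term has $L^2$ norm $O(t^{-1/2})$. The variables $t\operatorname{var}(R_t^*\mid\mathbf Q)$ and $(\hat\sigma_t-\sigma)^2$ lie in $[0,Ct]$, and have mean $O(\varepsilon_t^2)$ by Theorems 1 and 2. Truncating $|Z|$ at a large multiple of $\log t$ shows that their products with $Z$ have mean $O(\varepsilon_t^2\log t)=o(\varepsilon_t)$. Thus
$$\sigma\,\mathbb E[Z\hat\sigma_t]=\sqrt t\,\mathbb E[ZLR_t^*]+o(\varepsilon_t).$$

From now on write $W=W^*$, and let $I$ be the indicator that $W$ is regular. Both $Z$ and $L$ have bounded fourth moments. Hence (8), Lemma 1 and symmetry give
$$\sigma\,\mathbb E[Z\hat\sigma_t]=-\sqrt t\,\mathbb E[IW_1\eta_1ZL]+o(\varepsilon_t). \tag{13}$$

**Isolating one classifier.** Let $Z'$ and $L'$ be $Z$ and $L$ without their first summands. Then
$$\sqrt t\,ZL=\sqrt t\,Z'L'+(W_1-1)\psi_1Z'+t^{-1/2}(W_1-1)\psi_1h_1+h_1L'.$$
We substitute these four terms into (13).

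The first contributes zero, because $\mathbb E_1\eta_1=0$. For the second, (4) gives
$$|\mathbb E_1[\psi_1\eta_1]|=|\mathbb E_1[\psi_1B_1]|\le C\iint\chi_1 .$$
Given a regular $W$, this has $L^2$ norm $O(t^{-1/2})$ by (9), so the contribution is $O(t^{-1/2})$. The third contributes $O(t^{-1/2}\varepsilon_t)$ by (10).

In the fourth, $\eta_1$ may be replaced by $B_1$, because $\mathbb Eh_1=0$. Conditioning on $Q_1$ shows that its contribution is $\mathbb E[h\langle g_t,d\xi\rangle]$, where
$$g_t(w,r,u)=-\mathbb E\big[IW_1L'\,D(r,S_{-1}(w,r)+W_1u)\big].$$

**The limit of $g_t$.** By (9) and the Cauchy–Schwarz inequality, $|g_t|\le Ce^{-ctr^2}$. We claim that for every fixed $n_0$,
$$g_t(w,r,u)-\tau(w)\varphi_{2v(w)}(\sqrt t\,r)\to0, \tag{14}$$
uniformly over $|r|\le n_0/\sqrt t$, $|u|\le1$, and $w$ outside a null set.

It is enough to consider sequences along which $\sqrt t\,r\to\rho$, $\tau(w)\to\tau$ and $v(w)\to v>0$. By Assumption 1(b), $\operatorname{var}\xi(w,r)\to v$ and $\operatorname{cov}(\psi,\xi(w,r))\to\tau$. Also $t^{-1}\sum_iW_i^2\to2$ in probability, and regular weights are $O(t^{1/4})$. Lindeberg's theorem, applied conditionally on $W$, gives
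$$\big(W_1,\ L',\ t^{-1/2}(S_{-1}+W_1u)\big)\ \Rightarrow\ (P,\ \zeta_1,\ \rho+\zeta_2).$$
Here $P$ is Poisson with mean one, and $(\zeta_1,\zeta_2)$ is a centered Gaussian pair independent of $P$, with $\operatorname{var}\zeta_2=2v$ and $\operatorname{cov}(\zeta_1,\zeta_2)=\tau$. The variables $IW_1L'$ are centered and bounded in $L^2$. Therefore
$$g_t\to-\mathbb E[\zeta_11\{\zeta_2\le-\rho\}]=\tau\varphi_{2v}(\rho),$$
which proves (14).

Use (14) for $|r|\le n_0/\sqrt t$ and (5) elsewhere, and then let $n_0\to\infty$. This gives $\|\langle g_t,d\xi\rangle-\kappa_t\|_2=o(\varepsilon_t)$. Since $\mathbb E[h\kappa_t]=\operatorname{sd}(\kappa_t)$, we obtain (12).

Finally, both $e_t$ and $\|\hat\sigma_t-\sigma\|_2$ are at least $\operatorname{sd}(\hat\sigma_t)$, and Theorem 1 bounds them by $C\varepsilon_t$. ∎

## B Computing the contact modulus

In each proof, $a$ is taken sufficiently small.

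### B.1 Proof of Corollary 1

The classifiers depend on $x$ only through $\theta(x)$. We may therefore take $\mathcal X$ to be the probability simplex in $\mathbb R^k$, with $\theta(x)=x$. Denote its vertices by $\mathbf e_j$, and let $f_j$ be the density of $\mathbb P(X\in\cdot\,,Y=j)$. On $\Gamma_{jl}=\{w:w_j=w_l=\max_nw_n\}$, keep the labels $j,l$ fixed and use the paths
$$\gamma(w,r)=(1-r)w+r\mathbf e_j .$$

These paths have margin $r$ and preserve the order of the coordinates other than $j$. They map $\Gamma_{jl}\times[-a,a]$ bijectively onto the set where $x_l=\max_{n\ne j}x_n$ and $|x_j-x_l|\le a$. The volume element is $c_k(1-r)^{k-2}\,dw\,dr$ for a constant $c_k$.

Take $\lambda(dw)=c_kf_j(w)\,dw$. The densities of $\nu$ and $\nu_0$ then differ by $O(|r|)$, which gives the first bound in Assumption 1(a). The second bound holds because it confines two linearly independent differences of coordinates to intervals of length $O(\delta)$.

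Let $s_n(x)=x_1+\dots+x_n$ for $1\le n<k$. A discontinuity occurs only when some $s_n$ equals $U$. Along each path, $s_n$ is affine with slope at most one in absolute value. This proves Assumption 1(b), and shows that almost surely
$$A(\delta)\le\sum_{n<k}\lambda\{w:|s_n(w)-U|\le\delta\}. \tag{15}$$

**Three or more classes.** Suppose that $s_n$ were constant on the affine space $\{\sum_{n'}x_{n'}=1,\ x_j=x_l\}$. Then its coefficient vector would be a linear combination of $(1,\dots,1)$ and $\mathbf e_j-\mathbf e_l$. For $k\ge3$, such a combination has either one or three distinct entries, whereas the coefficient vector has exactly two.

So $s_n$ is non-constant on each of these spaces. Since $\lambda$ has a bounded density, (15) gives $A(\delta)\le C\delta$. Theorem 1 now applies with $\varepsilon_t=O(t^{-1/2})$.

**Two classes.** Here $\Gamma$ consists of two triples $w_1,w_2$, with masses $\lambda_1,\lambda_2$, and $\xi(w_2)=-\xi(w_1)\in\{-1,1\}$. Thus
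$$\sigma=|\lambda_1-\lambda_2|,\qquad \tau(w_2)=-\tau(w_1)=\lambda_1-\lambda_2 .$$
Along the two paths, $\xi$ jumps by $2$ at $r=\pm(2U-1)$. It follows that $\varepsilon_t\asymp t^{-1/4}$ and
$$\kappa_t=-2\sigma^2\varphi_2\big(\sqrt t(2U-1)\big)1\{|2U-1|\le a\}.$$
Hence $\|\kappa_t\|_2\asymp t^{-1/4}$, and Theorem 3 applies. ∎

### B.2 Proof of Corollary 2

It suffices to treat one pair $(j,l)$ at a time. Put $F=\theta_j-\theta_l$, and let $\gamma(w,r)$ be the flow of $\nabla F/|\nabla F|^2$ started at $w\in\{F=0\}$. Then $F(\gamma(w,r))=r$, and $(w,r)$ are smooth coordinates on a neighborhood of the compact set $\Gamma_{jl}$. The volume element is $(1+O(|r|))|\nabla F(w)|^{-1}dw\,dr$, where $dw$ is surface measure. On $\Gamma_{jl}$, set
$$\lambda(dw)=f_j(w)|\nabla F(w)|^{-1}dw .$$

**Assumption 1(a).** By compactness, the part of $\nu$ with labels $(j,l)$ and $|F|\le a$ lies in this neighborhood. At $x=\gamma(w,r)$, the densities of $\nu$ and $\nu_0$ are
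$$f_j(x)1\{\ell(x,j)=l\}\qquad\text{and}\qquad(1+O(|r|))f_j(w)1\{w\in\Gamma_{jl}\}.$$
For $|r|\le\delta$, these differ by $O(\delta)$, except at points $x\in H$ where three coordinates of $\theta(x)$ are within $O(\delta)$ of the largest. By compactness and the linear independence in (T1), such points have volume $O(\delta^2)$. This proves both bounds.

**Assumption 1(b).** The projection $\gamma(w,r)\mapsto w$ has bounded derivative. By the area formula [Fed69, §3.2], for each Borel set $E\subset\Gamma_{jl}$ and each interval $I$,
$$\int_EJ(w,I)\,dw\le C\sum_{\text{splits }P}\operatorname{area}\big(P\cap\gamma(E\times I)\big). \tag{16}$$
By (T2), the expectation of the right side is at most $C\operatorname{area}(E)|I|$. Hence $\mathbb EJ(w,I)\le C|I|$ for almost every $w$, simultaneously for all intervals with rational endpoints, and so for all intervals.

Inequality (16) also shows that $A(a)$ is bounded. This proves the first assertion of the corollary.

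**The second moment.** Let $\Sigma=\gamma(\Gamma_{jl}\times[-\delta,\delta])$, and let $\alpha_n(y)$ be the area of $\Sigma\cap\{x_n=y\}$. A split $P\subset\{x_n=y\}$ satisfies
$$\operatorname{area}(P\cap\Sigma)^2\le\int_{P\cap\Sigma}\alpha_n(x_n).$$
There are at most $K$ splits. By (16) and (T2), the contribution of the pair $(j,l)$ to $A(\delta)$ therefore has second moment at most
$$C\sum_{n=1}^p\int_\Sigma\alpha_n(x_n)\,dx=C\sum_{n=1}^p\int\alpha_n(y)^2\,dy .$$

Fix $n$, and cover $\Gamma_{jl}$ by finitely many small open boxes of two kinds. These boxes contain $\Sigma$ when $a$ is small.

In a box of the first kind, $|\partial_{n'}F|\ge c$ for some $n'\ne n$. Each slice then has area $O(\delta)$, and the box contributes $O(\delta^2)$.

A box of the second kind is centered at a point where $\nabla F$ is parallel to the $n$th axis. There $\{F=0\}$ is a graph $x_n=g(x')$, and $\Sigma\subset\{|x_n-g(x')|\le C\delta\}$. By Fubini's theorem, the box contributes at most
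$$C\delta\,\operatorname{vol}\{(x',x''):|g(x')-g(x'')|\le C\delta\}.$$
By (T3), $g$ has a non-degenerate critical point at the center. The Morse lemma, followed by a linear change of variables, turns $g(x')-g(x'')$ into an inner product $y\cdot y'$ of bounded vectors in $\mathbb R^{p-1}$. The last volume is thus at most
$$C\int_{y\in\mathbb R^{p-1},\ |y|\le C}\min(1,\delta/|y|)\,dy .$$
This is $O(\delta)$ for $p\ge3$ and $O(\delta\log(1/\delta))$ for $p=2$. Accordingly, $\omega(\delta)=O(\delta)$ or $\omega(\delta)=O(\delta\sqrt{\log(1/\delta)})$, and Theorem 1 completes the proof. ∎

### B.3 Proof of Corollary 3

Let $k=2$ and $\beta\ge2$. We consider the error rate on class 1, so that $Y=1$. Let $X$ have a Lipschitz density $f$ supported in $[-\frac12,\frac12]^2$, with $f(0)>0$. Draw $V$ uniformly from $[-1,1]$, and use a fair coin to choose between the rules
$$Q(x)=1\iff x_2\ge V\qquad\text{and}\qquad Q(x)=1\iff|x_1|^\beta\le V .$$
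On $[-1,1]^2$ the margin is $(x_2-|x_1|^\beta)/2$. Parametrize the boundary by $w\in[-\frac12,\frac12]$, and take
$$\gamma(w,r)=(w,|w|^\beta+2r),\qquad\lambda(dw)=2f(w,|w|^\beta)\,dw .$$
Only the first rule produces a discontinuity along these paths, namely a jump of $+2$ at $r=(V-|w|^\beta)/2$. So Assumption 1 holds and $A(a)$ is bounded.

For $\delta\le a$,
$$\mathbb EA(\delta)^2=\frac14\int_{-1}^1\lambda\big\{w:\big||w|^\beta-y\big|\le2\delta\big\}^2\,dy .$$
The measure in the integrand is at most $C\min(\delta^{1/\beta},\delta|y|^{1/\beta-1})$, and it is of this exact order for small positive $y$. Therefore
$$\omega(\delta)\asymp\|A(\delta)\|_2\asymp\begin{cases}\delta^{1/2+1/\beta},&\beta>2,\\[2pt] \delta\sqrt{\log(1/\delta)},&\beta=2.\end{cases}$$

Two boundary points $w,w'$ receive different labels with probability $\frac12\big||w|^\beta-|w'|^\beta\big|\le\frac18$. Thus $\mathbb E[\xi(w)\xi(w')]\ge\frac34$, and $\tau(w)\le-\frac34\lambda(\Gamma)<0$ for every $w$. All jumps are positive, so $|\kappa_t|\ge cA(t^{-1/2})$. Theorem 3 gives the stated rates. When $\beta=2$, the boundary is a parabola and (T1)–(T3) hold. ∎

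## C Technical lemmas

**Lemma 1.** *The probability that $W^*$ is not regular is $O(t^{-2})$.*

*Proof.* The vector $W^*$ has the law of $t$ independent Poisson variables of mean one, conditioned on having sum $t$. The conditioning event has probability at least $c/\sqrt t$. Each Poisson variable has fourth moment $15<16$, and equals $1$ with probability $1/e>1/4$. Before conditioning, Markov's inequality with sixth moments shows that each requirement for regularity fails with probability $O(t^{-3})$. ∎

In the next two lemmas, $W$ is fixed and regular, and $t\ge16$.

**Lemma 2.** $\|\mathrm{Err}(W)-\mathrm{err}-T\|_2\le C/t$.

*Proof.* We use the following fact twice. If $u\ge0$ and a measure $\mu$ satisfies $\mu\{u\le\delta\}\le C\delta^2$ for all $\delta>0$, then $\int e^{-ctu^2}d\mu\le C/t$.

The difference $\mathrm{Err}(W)-\nu\{S\le0\}$ is the $\nu$-measure of the triples $z=(x,j,l)$ at which $S(z)>0$ but $N_j(x)\le N_{l'}(x)$ for some third label $l'$. It vanishes if $k=2$. Otherwise, Hoeffding's inequality bounds the probability of this event at a fixed $z$ by $Ce^{-ctu(z)^2}$, where $u=\max(0,-m,m_2)$. Since $m\le m_2$ under $\nu$, Assumption 1(a) gives $\nu\{u\le\delta\}\le C\delta^2$. By Minkowski's inequality, the difference has $L^2$ norm $O(1/t)$.

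Next,
$$\nu\{S\le0\}-\mathrm{err}-T=\int D(m(z),S(z))\,d(\nu-\nu_0).$$
By (2), the integrand has $L^2$ norm at most $Ce^{-ctm(z)^2}$. Minkowski's inequality and Assumption 1(a) again give $O(1/t)$. ∎

**Lemma 3.** *If $1\le b\le8t^{1/4}$, then $\|M(b)\|_2\le Cb/t$.*

*Proof.* Fix $w$ and suppress it from the notation. At $r=0$, each of the values $\pm1$ of $\xi(r)$ has probability at least $1/k$. By Assumption 1(b), each has probability at least $1/k-Ka\ge1/(2k)$ for all $|r|\le a$. By the Kolmogorov–Rogozin inequality [Pet95, Chapter 2], every atom of a sum of $n$ independent copies of $\xi(r)$ is then at most $C/\sqrt n$.

Split the classifiers into two groups, each containing at least $t/16$ unit weights. Conditioning on one group, we find that every event $E'$ determined by that group satisfies
$$\mathbb P\big(E'\cap\{|S(r)|\le b\}\big)\le Cbt^{-1/2}\,\mathbb P(E'). \tag{17}$$
For $h>0$, let $E$ be the event that $|S(r)|\le b$ and $|S(r+h)|\le b$. We bound its probability in two ways.

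If $t|r|\ge2b$, then on $E$ the centered contribution of one of the groups to $S(r)$ has absolute value at least $t|r|/4$. By (17) and Hoeffding's inequality,
$$\mathbb P(E)\le Cbt^{-1/2}e^{-ctr^2}. \tag{18}$$
This also holds when $t|r|<2b$, since $tr^2$ is then bounded.

If $th\ge4b$, then on $E$ the centered contribution of one of the groups to $S(r+h)-S(r)$ has absolute value at least $th/4$. Each increment $\xi_i(r+h)-\xi_i(r)$ is bounded by $2$ and is non-zero with probability at most $Kh$. Since $\sum_iW_i^4\le16t$, that contribution has fourth moment at most $C(th+t^2h^2)\le Ct^2h^2$. By (17) and Markov's inequality,
$$\mathbb P(E)\le Cbt^{-1/2}(th)^{-2}. \tag{19}$$

Where both bounds apply, take their geometric mean with exponents $1/4$ and $3/4$. This gives
$$\mathbb P(E)\le Cbt^{-1/2}e^{-ctr^2}\Big(1\{th<4b\}+(th)^{-3/2}1\{th\ge4b\}\Big).$$
Integrating over $r$ and $h$ shows that the Lebesgue measure of $\{r:|S(r)|\le b\}$ has second moment at most $Cb^2/t^2$. Minkowski's inequality in $w$ completes the proof. ∎

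## References

[Bah66] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.* 37, 1966.

[Bre01] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[CFL18] V. Chernozhukov, I. Fernández-Val and Y. Luo. The sorted effects method: discovering heterogeneous effects beyond their averages. *Econometrica* 86, 2018.

[CS17] T. I. Cannings and R. J. Samworth. Random-projection ensemble classification. *J. R. Stat. Soc. B* 79, 2017.

[DDS21] J.-F. Delmas, J.-S. Dhersin and M. Sciauveau. Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon. *Random Structures & Algorithms* 58, 2021. arXiv:1807.09989.

[DH19] L. Decreusefond and H. Halconruy. Malliavin and Dirichlet structures for independent random variables. *Stochastic Process. Appl.* 129, 2019.

[Fed69] H. Federer. *Geometric Measure Theory.* Springer, 1969.

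[HM88] P. Hall and M. A. Martin. Exact convergence rate of bootstrap quantile variance estimator. *Probab. Theory Related Fields* 80, 1988.

[Kie67] J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1967.

[Kol94] V. Koltchinskii. Bahadur–Kiefer approximation for spatial quantiles. In *Probability in Banach Spaces 9*, Birkhäuser, 1994.

[Lop15] M. E. Lopes. Measuring the algorithmic convergence of random forests via bootstrap extrapolation. Preprint, 2015.

[Lop19] M. E. Lopes. Estimating the algorithmic variance of randomized ensembles via the bootstrap. *Ann. Statist.* 47, 2019. arXiv:1907.08742.

[Lop20] M. E. Lopes. Estimating a sharp convergence bound for randomized ensembles. *J. Statist. Plann. Inference* 204, 2020. arXiv:1303.0727.

[LWL20] M. E. Lopes, S. Wu and T. C. M. Lee. Measuring the algorithmic convergence of randomized ensembles: the regression setting. *SIAM J. Math. Data Sci.* 2, 2020. arXiv:1908.01251.

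[Nie92] W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20, 1992.

[Pet95] V. V. Petrov. *Limit Theorems of Probability Theory.* Oxford University Press, 1995.

[Rio09] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.
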